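# Damage per Edit under Sensor Deception Attacks: Finiteness Is Decidable, the Optimum Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete event systems in which an attacker inserts and deletes sensor readings. The *gain* of a supervisor is the least rate at which edits can be charged for the damage done to the plant, up to an additive constant. We study the optimal gain of safe, deadlock-free supervisors. Let $n$ be the number of states of the plant times that of the attack automaton, and let each transition cause damage $0$ or $1$. One can decide in exponential time whether the optimal gain is finite, and if so synthesize a supervisor with gain $n^{O(n)}$. Up to the constant in the exponent, no algorithm gives a better guarantee, whatever its running time. For some $c>0$, it is undecidable whether the optimal gain is $0$ or at least $n^{cn}$, even for the all-out attacker on a single event. For fully observed plants the same holds with $2^{cn}$. We also treat the average damage per plant event, for attackers that may insert unboundedly many readings between two plant events. There is a fixed seven-state plant such that, for every $\varepsilon\in(0,1)$, it is undecidable from the attack automaton whether the optimal average is $0$ or at least $1-\varepsilon$.

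---

A supervisor that acts on falsified readings can drive its plant into harmful behavior. Meira-Góes, Lafortune and Marchand [1] study this danger for attackers whose insertions and deletions are described by an automaton. They build a finite arena containing every supervisor that keeps the plant out of its critical states. They then propose to choose among these supervisors by optimizing a quantitative criterion against the attacker, and they leave that problem open. A designer faces it whenever an attack can cause losses short of catastrophe.

We study the problem for two standard criteria. The first is the damage per edit, or *gain*. It is the discrete counterpart of the disturbance attenuation level in $H_\infty$ control. The second is the long-run average damage per plant event.

Other work on supervision under sensor attacks concerns qualitative requirements. Safety and language enforcement are treated in [2], [3], and nonblocking behavior in [4], [5]. Gains of finite systems are studied in [6], and an information-state formulation of the output feedback problem is given in [7]. Closest to our first criterion is the work of Bloem et al. [8]. When the controller sees the errors of its environment, they characterize finite gain by a Streett condition and compute the optimal gain by solving a ratio game. A deception attack removes that assumption, because the supervisor does not see which readings were edited.

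Hidden weights are known to make *exact* questions undecidable. This holds for the comparison of tropical weighted automata [9], [10] and for mean-payoff games with partial observation [11], [12]. Decidable subclasses of mean-payoff supervisory control are given in [13]. These undecidability results do not rule out approximation. Indeed, Colcombet and Daviaud [14] decide the comparison of distance automata up to any factor $1-\varepsilon$. Daviaud, Guillon and Merlet [15] deduce that the tropical joint spectral radius, although uncomputable, can be approximated to any precision. One might therefore expect nearly optimal robust supervisors to be computable.

We show that they are not, and we locate the limit for the gain. In the following summary, supervisors must be safe and deadlock-free, and each transition has damage $0$ or $1$.

1. Finiteness of the optimal gain is decidable. When it is finite, gain $n^{O(n)}$ can be synthesized (Theorem 1).
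2. No algorithm separates optimal gain $0$ from optimal gain at least $n^{cn}$, even under the all-out attack on one event. For fully observed plants we prove this with $2^{cn}$ (Theorem 2).
3. For a fixed plant and a given attack automaton with unbounded insertions, no algorithm separates optimal average damage $0$ from optimal average damage at least $1-\varepsilon$ (Theorem 3).

The first result combines the idea of [8] with standard automata constructions. The other two are the main contribution. As in [10], [11], the supervisor writes out a computation of a counter machine while hidden runs check it. The new difficulty is that a check can only detect an error by a large *factor*, so a counter that is off by one passes unnoticed. We overcome this by storing counts through repeated squaring, which remains reliable when every measurement is wrong by such a factor. Repeated squaring is familiar from Lipton's construction [16], where it is exact. To reach the scale $n^{cn}$, we also adapt the acyclicity condition in Michel's lower bound for Büchi complementation (see [17]).

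Section I fixes notation, and Section II states the problem. Section III treats finite gain. Section IV constructs the automaton behind both impossibility results, which Section V derives. Section VI concludes. Proofs are in the Appendix.

## I. Preliminaries

The plant is a deterministic finite automaton $G=(X_G,\Sigma,\delta_G,x_{0,G})$ with a partial transition function. An event $e$ is *feasible* at $x$ if $\delta_G(x,e)$ is defined. The events are split into controllable and uncontrollable ones, $\Sigma=\Sigma_c\cup\Sigma_{uc}$. They are also split into observable and unobservable ones, $\Sigma=\Sigma_o\cup\Sigma_{uo}$, with $\Sigma_o\ne\emptyset$.

The set of control decisions is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A supervisor is any function $S:\Sigma_o^*\to\Gamma$. It is *finite-state* if a finite automaton with outputs computes it.

A *two-counter machine* $M$ is a control graph with $|M|$ states, among them an initial state and a halting state. Each non-halting state has either one outgoing edge labeled $\mathrm{inc}_i$ or two labeled $\mathrm{dec}_i$ and $\mathrm{zero}_i$, where $i\in\{1,2\}$. Both counters start at zero. A path is *valid* if it takes $\mathrm{dec}_i$ only when counter $i$ is positive and $\mathrm{zero}_i$ only when it is zero. The machine *halts* if a valid path leads from the initial to the halting state. We assume that some path, valid or not, does so.

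We use three published facts.

- **(F1)** Halting of two-counter machines is undecidable [18].
- **(F2)** A nondeterministic Büchi automaton with $m$ states can be converted, in exponential time, into an equivalent deterministic parity automaton with at most $2m^m m!$ states and $2m$ priorities [19].
- **(F3)** The winner of a parity game has a positional winning strategy. With $v$ vertices and $d$ priorities, the winner and such a strategy can be found in time $v^{O(d)}$ [20].

## II. Quantitative Robustness against Deception Attacks

### A. The attack model

We use the model of [1]. The compromised events form a set $\Sigma_a\subseteq\Sigma_o$. For $e\in\Sigma_a$, the symbol $e_i$ denotes the insertion of a fictitious $e$. The symbol $e_d$ denotes an occurrence of $e$ whose reading is deleted. These symbols are the *edits*.

An *attack automaton* $A$ is a deterministic automaton, with state set $X_A$, over $\Sigma_o$ and the edits. It cannot block the plant: at each of its states, every $e\in\Sigma_o\setminus\Sigma_a$ is defined, and for every $e\in\Sigma_a$ at least one of $e$ and $e_d$ is defined. The *all-out* attacker has one state, with a self-loop on every symbol.

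The attacked plant $G_A$ has state set $Q=X_G\times X_A$, and we put $n=|Q|$. An unobservable event moves only $G$, and an insertion moves only $A$. An observable event $e$, or a deletion $e_d$, moves $G$ by $e$ and moves $A$ by that symbol.

### B. The controlled system

Under a decision $\gamma$, a transition of $G_A$ labeled $e$ or $e_d$ is *allowed* if $e\in\gamma$. Insertions are always allowed. An allowed transition *delivers the reading* $e$ if it is labeled $e$ or $e_i$ and $e\in\Sigma_o\cap\gamma$. Every other allowed transition is *silent*. In particular, the insertion of a disabled event is ignored, as in [1].

The closed-loop language $\mathcal L(S)$ consists of the strings of $G_A$ in which each transition is allowed by $S(v)$, where $v$ is the sequence of readings delivered before it.

**Definition 1.** Let $X_{crit}\subseteq X_G$ be the set of critical states. A supervisor $S$ is *admissible* if, after every string of $\mathcal L(S)$,

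- the plant is outside $X_{crit}$, and
- the current decision contains an event that is feasible in the plant.

The first condition is the robustness of [1]. The second, *liveness*, prevents the supervisor from avoiding damage by stopping the plant.

### C. Damage and gain

Each plant transition has a *damage* in $\{0,\dots,W\}$. For a string $s$ of $G_A$, let $\mathrm{dam}(s)$ be its total damage, $\mathrm{ed}(s)$ its number of edits, and $\mathrm{len}(s)$ its number of plant events. Deleted events count as plant events, and insertions do not.

**Definition 2.** The *gain* and the *average damage* of $S$ are
$$g(S)=\inf\Big\{\theta\ge0:\ \sup_{s\in\mathcal L(S)}\big(\mathrm{dam}(s)-\theta\,\mathrm{ed}(s)\big)<\infty\Big\},$$
$$J(S)=\inf\Big\{\theta\ge0:\ \sup_{s\in\mathcal L(S)}\big(\mathrm{dam}(s)-\theta\,\mathrm{len}(s)\big)<\infty\Big\}.$$
Their infima over admissible supervisors are $g^*$ and $J^*$, with $\inf\emptyset=\infty$.

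For a finite-state supervisor, decompose closed-loop paths into simple cycles. This shows that $g$ is the largest ratio of damage to edits on a reachable simple cycle, where $0/0=0$. Hence the gain of a given finite-state supervisor is computable. Likewise, $J$ is its worst long-run damage per plant event.

**Example 1.** A machine has controllable events $o$ (operate) and $r$ (repair), and an uncontrollable alarm $z$. All three are observable, and $z$ is under the all-out attack. The transitions are
$$1\xrightarrow{o}1,\quad 1\xrightarrow{r}1,\quad 1\xrightarrow{z}2,\quad 2\xrightarrow{o}3,\quad 2\xrightarrow{r}1,\quad 3\xrightarrow{z}2 .$$
A needless repair at state $1$ and an operation at the faulty state $2$ each have damage $1$.

Consider the supervisor that enables $r$ if it has read an alarm since the last repair, and $o$ otherwise. Each needless repair requires an insertion, and each faulty operation requires a deletion. So its gain is at most $1$.

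Conversely, a supervisor with finite gain can repair only finitely often while it reads no alarm. After that, every deleted alarm yields one unit of damage. Thus $g^*=1$.

**Problem 1.** Given $G$, $X_{crit}$, $A$ and the damages, synthesize an admissible supervisor whose gain is close to $g^*$, or whose average damage is close to $J^*$.

## III. Supervisors with Finite Gain

Call $S$ *recovering* if every infinite closed-loop string with finitely many edits has finite damage. This holds whenever damage is bounded by some function of the number of edits. The next theorem turns this weak property into a linear bound.

**Theorem 1.** Let $m=3n+1$ and $N=2m^m m!$. The following are equivalent.

1. Some admissible supervisor, with arbitrary memory, is recovering.
2. $g^*<\infty$.
3. Some admissible supervisor $R$ with at most $N$ states satisfies
$$\mathrm{dam}(s)\le W(nN+1)(\mathrm{ed}(s)+1)\qquad\text{for all }s\in\mathcal L(R).$$

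These conditions can be decided, and $R$ constructed, in exponential time.

For $W=1$ and $n\ge 2$, a finite optimal gain therefore lies between $0$ and $n^{O(n)}$. The construction of $R$ makes no attempt to optimize within this range. We will see that no algorithm can do substantially better.

## IV. The Checker

We first study a simpler game. One player writes an infinite word without receiving any information. An opponent follows the word in an automaton and pays for its choices with a special event $z$.

**Definition 3.** A *checker* over a finite set $\Lambda$ of *letters* is a deterministic automaton $\mathcal D$ over $\Lambda\cup\{z,\tau\}$. Its letter transitions have damage $0$ or $1$, and its other transitions have damage $0$. For $w\in\Lambda^\omega$, let $\mathcal L(\mathcal D,w)$ be the set of strings of $\mathcal D$ whose letters spell a prefix of $w$. Put
$$\rho(w)=\inf\Big\{\theta\ge0:\ \sup_{\sigma\in\mathcal L(\mathcal D,w)}\big(\mathrm{dam}(\sigma)-\theta|\sigma|_z\big)<\infty\Big\},$$
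where $|\sigma|_z$ is the number of occurrences of $z$.

Fix a two-counter machine $M$ and an integer $k\ge2$. We build two versions of the checker. The *binary* version has parameter $B=2^k$ and does not use $\tau$. The *permutation* version has parameter $B=k!$. They differ only in their *counting letters* and in the tests that read them.

### A. Encoding computations

There are eight *registers* $l_1,\dots,l_4,r_1,\dots,r_4$ and four *queries* $?_1,\dots,?_4$. Take a path of $M$ from the initial to the halting state. Its *program* is $r_1r_2r_3r_4$ followed by the images of its edges under
$$\mathrm{inc}_i\mapsto l_i\,l_i\,r_{i+2}\,r_{i+2},\qquad \mathrm{dec}_i\mapsto r_i\,r_i\,l_{i+2}\,l_{i+2}\,?_{i+2},\qquad \mathrm{zero}_i\mapsto\ ?_i .$$

At an occurrence of $?_j$, let $t$ and $t'$ be the numbers of earlier occurrences of $l_j$ and $r_j$. Suppose that counter $i$ has had $n_+$ increments and $n_-$ decrements, including the current edge. Then $(t,t')=(2n_+,2n_-+1)$ at $?_i$, and $(t,t')=(2n_-,2n_++1)$ at $?_{i+2}$. Consequently,
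$$\begin{aligned}&\text{a valid path has } t<t' \text{ at every query;}\\ &\text{an invalid path has } t>t' \text{ at some query.}\end{aligned}\tag{1}$$

We next define the words that the writer is expected to produce.

- A *preamble* is a word in $\#\,a^+(\Lambda_0a^+)^*\dashv$, where $\Lambda_0$ is the set of counting letters.
- A *box* of register $x$ is a word in $\langle_x\,(a^+b)^+\,\rangle$. Its *rows* are its maximal factors in $a^+$. Its *sides* are the number of rows and the length of each row.
- A *block* is a preamble or a box. Its *size* is its number of $a$'s.
- A *round* is a preamble followed by a program in which each register symbol has been replaced by a box of that register.

The alphabet $\Lambda$ consists of the symbols used in rounds. At any point of a round, the *current block* of a register is its latest box in that round, or the preamble if it has none yet.

**Definition 4.** The *comparisons* of a round are the following pairs $(X,Y)$ of positive integers.

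- **(C1)** For each side of each box of $l_j$: $X$ is the size of the block of $l_j$ current just before that box, and $Y$ is the side.
- **(C2)** For each side of each box of $r_j$: $X$ is the side, and $Y$ is the size of the block of $r_j$ current just before that box.
- **(C3)** For each occurrence of $?_j$: $X$ and $Y$ are the sizes of the current blocks of $l_j$ and $r_j$, respectively.

Suppose that $X$ is not much larger than $Y$ in any comparison. Then a box of $l_j$ roughly squares the previous size or exceeds that, and a box of $r_j$ at most roughly squares it. One extra squaring outweighs all accumulated errors, as the next lemma shows.

**Lemma 1.**

(a) Suppose that $M$ halts, and let $K\ge1$ be an integer. Every preamble whose size is a multiple of $K^6$ extends to a round in which all comparisons satisfy $KX\le Y$.

(b) Let $\kappa>1$. If some round has a preamble of size at least $\kappa^6$ and all its comparisons satisfy $X\le\kappa Y$, then $M$ halts.

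### B. Definition of the checker

The checker has an initial *idle* state $\iota$ and a *sink*. At both, every letter loops with damage $0$. It also has a *trap*, where every letter loops with damage $1$.

There are $k+26$ *tests*, selected through a chain
$$\iota\xrightarrow{z}\xi_1\xrightarrow{z}\xi_2\xrightarrow{z}\cdots\xrightarrow{z}\xi_{k+26}.$$
A letter read at $\xi_j$ launches test $j$ and is the first letter of that test. Only letters are feasible at $\xi_{k+26}$. At every state, either all letters are feasible or only $z$ is. Damage is $0$ unless stated otherwise.

*Comparison tests (the first 24).* A comparison counts two disjoint sets of letter occurrences in a round. The earlier set consists of the $a$'s of a block. The later set consists of the $a$'s of a box, the $b$'s of a box, or the $a$'s of one row.

The *type* of a comparison records its rule and its index $j$. Under (C1) and (C2), it also records whether the side is the number of rows or a row length. Under (C3), it records which block comes first. There are $3\cdot4\cdot2=24$ types, with one test for each.

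The test is launched on the first letter of the earlier block. After that block it waits for a single $z$, which announces that the later box or row starts with the next letter. Each occurrence counted in $X$ has damage $1$. Each occurrence counted in $Y$ leads to an intermediate state at which only $z$ is feasible.

Meanwhile, the test verifies that the two sets form a comparison of its type:

- the earlier block is the preamble or a box of the appropriate register, and no new $\#$ occurs;
- under (C1) and (C2), the later set lies in the next box of that register;
- under (C3), the later block is a box of the other register, and both blocks are still current at the next $?_j$.

This requires a constant number of states. The test returns to $\iota$ when the verification is complete, and it enters the sink as soon as the verification fails.

No other test returns to $\iota$. Counting the selection, the announcement and the forced events gives the following property.

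> **(P)** On a sequence of rounds, each passage from $\iota$ through a test and back to $\iota$ stays within one round. For some comparison $(X,Y)$ of that round, it has damage $X$ and between $Y$ and $Y+25$ occurrences of $z$. Every comparison has such a passage.

*Timeout test.* Every letter has damage $1$ until a $\#$ is read, which leads to the sink.

*Syntax test.* If its first letter is not $\#$, the test enters the sink. Otherwise it reads one round after another, following the control graph of $M$. It enters the trap at the first letter that does not fit this format. It needs $O(|M|)$ states.

*Counting tests, binary version.* The counting letters are $\lambda_1,\dots,\lambda_k$. Test $i$, for $1\le i\le k$, enters the sink unless its first letter is $\#$. It stores one bit, initially $0$.

- On $\lambda_i$, it requires the bit to be $0$ and sets it to $1$.
- On $\dashv$, and on $\lambda_j$ with $j>i$, it requires the bit to be $1$ and sets it to $0$.

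Other letters leave the bit unchanged. A failed requirement leads to the trap.

*Counting tests, permutation version.* The counting letters are $\lambda_{ij}$ for $1\le i<j\le k$. Imagine $k$ distinct tokens placed at positions $1,\dots,k$. Each letter has a *list* of positions and a *move* that rearranges the tokens.

| Letter | List | Move |
|---|---|---|
| $\#$ | $1,2,\dots,k$ | none |
| $\lambda_{ij}$ | $k,k-1,\dots,j+1,\ i,\ j,j-1,\dots,i+1$ | swap positions $i$ and $j$, then reverse positions $i+1,\dots,k$ |
| $\dashv$ | $k,k-1,\dots,1$ | reverse all positions |
| any other | empty | none |

Suppose that the tokens are numbered. For every arrangement other than the decreasing one, exactly one $\lambda_{ij}$ has a list along which the tokens increase. For the decreasing arrangement there is none. The move of that letter produces the lexicographically next arrangement [21].

Counting test $i$ starts by holding the token at position $i$. Its state is the position of the token it holds and a flag, initially unset. The event $\tau$ sets the flag if it is unset. Each letter is processed in two stages:

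1. If the flag is set and the current position has a successor in the list of the letter, the test switches to the token at that successor, with damage $1$.
2. The test follows its token through the move and unsets the flag.

In both versions the counting tests use $2k$ states. The whole checker has $O(|M|+k)$ states and is computable from $M$ and $k$.

### C. Properties

**Proposition 1.** Both versions of the checker have the following properties.

(a) If $M$ halts, then for every integer $K\ge1$ there are a periodic word $w$ and a constant $D$ such that $\mathrm{dam}(\sigma)\le|\sigma|_z/K+D$ on $\mathcal L(\mathcal D,w)$.

(b) If $M$ does not halt, then $\rho(w)\ge\lfloor B^{1/6}/26\rfloor$ for every $w\in\Lambda^\omega$.

(c) In either case, there are a periodic word $w$ and a constant $D$ such that $\mathrm{dam}(\sigma)\le D(|\sigma|_z+1)$ on $\mathcal L(\mathcal D,w)$.

*Remark 1.* Eliminating $z$ and $\tau$ turns the checker into a nondeterministic automaton with two nonnegative weights on each transition. So Proposition 1 also shows that the value of ratio games with hidden weights cannot be approximated, even for a player who observes nothing. This is consistent with [14], [15]. In [15] the denominator is the length of the word, and in [14] the two quantities are optimized over separate runs. Here both are measured along the same hidden run.

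## V. Selecting a Robust Supervisor

An algorithm *separates* two classes of instances if it halts on every instance of either class and identifies its class.

### A. Minimizing the gain

We turn the checker into a plant. The supervisor writes the word by enabling letters, and the attacker hides the tests by deleting $z$. The all-out attacker may also let $z$ through, or insert it. To answer these actions, we give the supervisor an *audit* event $\alpha$.

**Definition 5.** The plant $G_{\mathcal D}$ is obtained from $\mathcal D$ as follows.

- Add a new initial state $\iota_0$. At $\iota_0$, every letter loops with damage $0$, the event $\alpha$ loops with damage $1$, and $z$ leads to $\xi_1$.
- At every other state where letters are feasible, let $\alpha$ lead to the sink with damage $0$.

The controllable events are the letters and $\alpha$. Every event except $\tau$ is observable, $\Sigma_a=\{z\}$, and $X_{crit}=\emptyset$.

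An audit ends all damage if the plant has ever executed $z$. Otherwise it is a false alarm and costs one unit.

**Theorem 2.** There is a constant $c>0$ with the following property. Consider instances with the all-out attacker, one compromised event, no critical states, $W=1$ and $g^*<\infty$.

(a) No algorithm separates those with $g^*=0$ from those with $g^*\ge n^{cn}$.

(b) Among those with $\Sigma_o=\Sigma$, no algorithm separates those with $g^*=0$ from those with $g^*\ge2^{cn}$.

Both statements also hold if $g^*$ is defined over finite-state supervisors only.

Since there are no critical states, every supervisor is robust in the sense of [1]. The entire difficulty lies in choosing among robust supervisors.

**Corollary 1.** Consider instances with $W=1$ and $g^*<\infty$.

(a) No algorithm estimates $g^*$ with additive error below $n^{cn}/2$. None estimates it within a finite multiplicative factor, even a factor that depends on the instance.

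(b) No algorithm always returns an admissible finite-state supervisor $R$ with $g(R)<g^*+n^{cn}$.

(c) On instances with $g^*=0$, no computable function of the instance bounds the number of states needed to achieve gain below $n^{cn}$.

Theorem 1 returns a supervisor with $g(R)\le g^*+n^{O(n)}$. The best additive guarantee available to any algorithm is therefore $n^{\Theta(n)}$.

### B. Minimizing the average damage

The average damage is measured in plant events. An attacker that inserts readings can make the supervisor advance while the plant stands still. This allows the attack automaton to play the role of the checker.

Let $H$ be the plant with initial state $x_0$ and transitions
$$x_0\xrightarrow{\tau}x_1\xrightarrow{p}x_2\xrightarrow{q}x_3\xrightarrow{\hat\beta}x_4^\beta\xrightarrow{\beta}x_1\quad(\beta\in\{0,1\}),\qquad x_0\xrightarrow{f}x_5,$$
together with self-loops $p$, $q$ and $\tau$ at $x_5$. It has seven states, none of them critical. Its event sets are
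$$\Sigma_c=\{p,q,\hat0,\hat1\},\qquad \Sigma_a=\Sigma_o=\{f,p,q,0,1\}.$$
The loop $p$ at $x_5$ has damage $1$, and every other transition has damage $0$. An admissible supervisor always exists, since enabling everything is admissible. Hence $0\le J^*\le1$ for every attack automaton.

**Theorem 3.** Fix the plant $H$ and any $\varepsilon\in(0,1)$. No algorithm separates the attack automata for which $J^*=0$ from those for which $J^*\ge1-\varepsilon$. This also holds if $J^*$ is defined over finite-state supervisors only.

The attack automata in the proof have cycles of insertions. The theorem makes no claim about attackers with a bounded number of insertions per plant event.

*Remark 2.* The constant $\varepsilon$ cannot be replaced by $0$. The proof of Theorem 1 uses only that the edits form a distinguished set of transitions of $G_A$. For $W=1$, distinguish instead the transitions that execute a plant event of damage $0$. Finite gain then means $J(S)<1$, so one can decide whether $J^*<1$.

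## VI. Conclusion

We have studied the quantitative selection of robust supervisors proposed in [1] under two criteria. For the damage per edit, with unit damages, finiteness of the optimum is decidable, and the best computable additive guarantee is $n^{\Theta(n)}$. For the average damage, with unbounded insertions allowed, no nontrivial approximation is computable, even on a fixed plant. A general synthesis method with an optimality guarantee must therefore restrict the plant, the attacker or the memory of the supervisor.

For fully observed plants, our bounds on the guarantee for the gain are $2^{\Omega(n)}$ and $n^{O(n)}$, and we have not closed this gap. It would also be useful to identify conditions on the detectability of edits under which the optimal gain becomes computable.

## Appendix: Proofs

### Theorem 1

The implications $3\Rightarrow2\Rightarrow1$ follow from the definitions. We prove $1\Rightarrow3$.

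A *$(\gamma,e)$-step* is a path of $G_A$ allowed by $\gamma$ that consists of silent transitions followed by one transition delivering $e$. Call $(q,\gamma)$ *fatal* if silent transitions allowed by $\gamma$ lead from $q\in Q$ to one of the following:

- a critical plant state;
- a plant state with no feasible event in $\gamma$;
- a cycle of silent allowed transitions with no edit and positive damage.

Define a Büchi automaton $\mathcal B$ over $\Gamma\times\Sigma_o$ with the $m$ states $(Q\times\{0,1,2\})\cup\{\top\}$. It starts in $(q_0,0)$, where $q_0$ is the initial state of $G_A$. Its accepting states are $\top$ and those in $Q\times\{2\}$. On input $(\gamma,e)$ it may move

- from $(q,0)$ to $(q',0)$ or $(q',1)$, if there is a $(\gamma,e)$-step from $q$ to $q'$;
- from $(q,1)$ or $(q,2)$ to $(q',1)$, if there is such a step without edits;
- from $(q,1)$ or $(q,2)$ to $(q',2)$, if there is such a step without edits and with positive damage;
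- from $(q,0)$ to $\top$, if $(q,\gamma)$ is fatal;
- from $\top$ to $\top$.

A *play* of $S$ is a word $(\gamma_0,e_1)(\gamma_1,e_2)\cdots$ with arbitrary $e_j\in\Sigma_o$ and $\gamma_j=S(e_1\cdots e_j)$. We claim that $S$ is admissible and recovering if and only if $\mathcal B$ accepts no play of $S$.

Concatenating the steps of an accepting run gives either a violation of admissibility or an infinite closed-loop string with finitely many edits and infinite damage. Conversely, a violation of admissibility gives a run to $\top$. Now take an infinite closed-loop string with finitely many edits and infinite damage. If it delivers infinitely many readings, it gives a run that visits $Q\times\{2\}$ infinitely often. Otherwise its silent tail contains an edit-free cycle with positive damage, which gives a run to $\top$. This proves the claim.

Determinize $\mathcal B$ by (F2). Consider the game on the resulting automaton in which the supervisor chooses $\gamma$, the opponent chooses $e$, and the supervisor wins if the word is rejected. By the claim, condition 1 holds exactly when the supervisor wins. By (F3), it then has a positional winning strategy. This strategy is an admissible recovering supervisor $R$ with at most $N$ states. The game has at most $N(1+|\Gamma|)$ vertices and $O(n)$ priorities, so the construction takes exponential time.

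The closed loop of $R$ has at most $nN$ states. Since $R$ is recovering, no reachable edit-free cycle has positive damage. An edit-free closed-loop path therefore has at most $nN$ transitions of positive damage, because their source states are distinct. A string with $h$ edits consists of $h+1$ such paths and $h$ further transitions. Its damage is at most $WnN(h+1)+Wh\le W(nN+1)(h+1)$. ∎

### Lemma 1

Let $L$ be the size of the preamble. For a fixed $j$, let $x_t$ and $y_t$ be the sizes of the current blocks of $l_j$ and $r_j$ after $t$ boxes of the respective register. Thus $x_0=y_0=L$.

(a) Use the program of the valid halting path. Give each new box of $l_j$ all sides equal to $Kx_t$, and each new box of $r_j$ all sides equal to $y_t/K$. Then $x_{t+1}=K^2x_t^2$ and $y_{t+1}=y_t^2/K^2$, so
$$K^2x_t=(K^2L)^{2^t},\qquad y_t=K^2(L/K^2)^{2^t}.$$
In particular, all sides are positive integers. The comparisons (C1) and (C2) satisfy $KX=Y$.

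At a query, $t<t'$ by (1). Since $L\ge K^6$, we have $(L/K^2)^2\ge K^2L$. Hence
$$y_{t'}\ge K^2(L/K^2)^{2^{t+1}}\ge K^2(K^2L)^{2^t}=K^4x_t\ge Kx_t .$$

(b) The size of a box lies between the squares of its smallest and largest sides. So (C1) gives $x_{t+1}\ge x_t^2/\kappa^2$, and (C2) gives $y_{t+1}\le\kappa^2y_t^2$. By induction,
$$x_t\ge\kappa^2(L/\kappa^2)^{2^t},\qquad \kappa^2y_t\le(\kappa^2L)^{2^t}.$$
Suppose that some query has $t>t'$. Since $L\ge\kappa^6$,
$$x_t\ge\kappa^2(L/\kappa^2)^{2^{t'+1}}\ge\kappa^2(\kappa^2L)^{2^{t'}}\ge\kappa^4y_{t'}>\kappa y_{t'} .$$
This violates the assumed bound on (C3). By (1), the path of the round is therefore valid, and $M$ halts. ∎

### Proposition 1

*Parts (a) and (c).* Call a preamble *complete* if its counting letters carry out the entire count. In the binary version, this is the count from $0$ to $2^k-1$, where $\lambda_j$ denotes an increment that sets bit $j$ and clears the lower bits. In the permutation version, it is the lexicographic enumeration from the increasing to the decreasing arrangement. A complete preamble has $B-1$ counting letters, and padding with $a$'s gives it any size $L\ge B$.

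Let $w$ repeat one round that has a complete preamble. A string in $\mathcal L(\mathcal D,w)$ consists of idle stretches, passages that return to $\iota$, and at most one final passage that does not return. The final passage has bounded damage:

- A comparison test or the timeout test causes damage at most the length of the round.
- The syntax test and the binary counting tests never enter the trap.
- For a permutation counting test, number the tokens increasingly at the start of $w$. The tokens then increase along every list when its letter is read, and $\dashv$ restores the initial arrangement. Each unit of damage increases the number of the token held, so the damage is less than $k$.

For (c), use any program and any boxes. Each returning passage contains a $z$ and has damage at most the length of the round.

For (a), take $L=BK^6$ and the round given by Lemma 1(a). By (P), each returning passage has damage $X\le Y/K$ and at least $Y$ occurrences of $z$. Summing over the passages proves the bound.

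*Part (b).* Let $\theta=\lfloor B^{1/6}/26\rfloor$. There is nothing to prove if $\theta=0$. Suppose that $\theta\ge1$ and $\rho(w)<\theta$. Then $\mathrm{dam}(\sigma)-\theta|\sigma|_z$ is bounded above on $\mathcal L(\mathcal D,w)$. In particular, no infinite run on $w$ has finitely many $z$'s and infinite damage. We show in three steps that $M$ halts.

*Step 1: $w$ is eventually a sequence of rounds.* The letter $\#$ occurs infinitely often. Otherwise the timeout test, launched after its last occurrence, would cause infinite damage. The syntax test launched on the first $\#$ never enters the trap. So from that point on, $w$ is an infinite sequence of rounds.

*Step 2: all but finitely many preambles have size at least $B$.* In the binary version, none of the $k$ counting tests launched on the first $\#$ enters the trap. Their bits form a binary number. This number is $0$ at each $\#$, increases by one at each counting letter, and equals $2^k-1$ when $\dashv$ is read. Each preamble therefore has $2^k-1$ counting letters.

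In the permutation version, place tokens at the start of $w$ and move them according to its letters. Draw an arc from one token to another if, infinitely often, the first immediately precedes the second in the list of the letter being read.

Suppose that these arcs contain a cycle. Launch a counting test holding a token of the cycle. The test can wait until the next arc of the cycle is listed, use $\tau$ just before that letter, and switch tokens. Repeating this causes infinite damage with no further $z$, which is impossible.

The arcs are therefore acyclic, and we can number the tokens so that every arc increases. Pairs that are not arcs are listed consecutively only finitely often. So from some point on, the tokens increase along every list. In each later preamble, the arrangement is increasing at $\#$, advances to its lexicographic successor at each counting letter, and is decreasing at $\dashv$. Such a preamble has $k!-1$ counting letters.

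In both versions, a preamble has more $a$'s than counting letters. This completes Step 2.

*Step 3: some round passes all comparisons.* Put $\kappa=26\theta$, so that $\kappa^6\le B$. Suppose that a round has a comparison with $X>\kappa Y$. By (P), the corresponding passage increases $\mathrm{dam}-\theta|\cdot|_z$ by at least
$$X-\theta(Y+25)\ge X-26\theta Y\ge1 .$$
Passages in different rounds can be performed in the same run, with the checker idle between them. So only finitely many rounds have such a comparison.

Some round therefore has a preamble of size at least $\kappa^6$ and satisfies $X\le\kappa Y$ in all comparisons. By Lemma 1(b), $M$ halts. ∎

### Theorem 2

Consider $G_{\mathcal D}$ under the all-out attacker.

*Upper bounds on the gain.* Given a periodic word $w$ and an integer $K\ge1$, define a finite-state supervisor $R$. It stores its position in $w$ and the number of readings of $z$ since the last $\alpha$, capped at $K$. While this number is below $K$, the only controllable event it enables is the next letter of $w$. When the number reaches $K$, the only one is $\alpha$.

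At each plant state, either $z$ is feasible or all controllable events are. Thus $R$ is admissible. Letters and $\alpha$ are not compromised, so $R$ reads exactly those that the plant executes.

Write a closed-loop string as $s_0s_1s_2$. Here $s_0$ is the longest prefix during which the plant stays at $\iota_0$. The factor $s_1$ ends with the last letter executed after $s_0$ and before any further $\alpha$. It is empty if there is no such letter.

- In $s_0$, every reading of $z$ is an insertion, and each audit requires $K$ of them. Hence $\mathrm{dam}(s_0)\le\mathrm{ed}(s_0)/K$.
- The count is not reset during $s_1$, and it is below $K$ at the last letter of $s_1$. So all but at most $K$ of the $z$'s executed in $s_1$ are deleted.
- In $s_2$, no letter is executed before the plant enters the sink. Hence $\mathrm{dam}(s_2)=0$.

The plant string of $s_0s_1$, with its audits removed, is some $\sigma\in\mathcal L(\mathcal D,w)$. It satisfies $\mathrm{dam}(\sigma)=\mathrm{dam}(s_1)$ and $|\sigma|_z\le\mathrm{ed}(s_1)+K$.

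If $M$ halts, choose $w$ by Proposition 1(a). Then
$$\mathrm{dam}(s)\le\mathrm{ed}(s)/K+D+1\qquad\text{for all }s\in\mathcal L(R).$$
Since $K$ is arbitrary, $g^*=0$. Whether or not $M$ halts, Proposition 1(c) with $K=1$ gives a finite-state supervisor with finite gain.

*Lower bound on the gain.* Let $S$ be any admissible supervisor with finite gain. We construct an infinite closed-loop string $v$ over $\Lambda\cup\{\alpha\}$ during which the plant stays at $\iota_0$.

Suppose that a prefix $v'$ has been constructed. Following $v'$ by $k+26$ deletions $z_d$ gives a closed-loop string with the same readings. It ends at $\xi_{k+26}$, where only letters and $\alpha$ are feasible. By liveness, $S(v')$ contains one of these events, and we append it to $v'$.

The string $v$ has no edits, and each $\alpha$ in it has damage $1$. Since the gain is finite, $v=v_0w$ with $v_0$ finite and $w\in\Lambda^\omega$.

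Take $\sigma\in\mathcal L(\mathcal D,w)$, replace each $z$ by $z_d$, and prefix the result with $v_0$. At every point the readings form a prefix of $v$, and $z$ and $\tau$ are uncontrollable. So this is a closed-loop string. It has damage $\mathrm{dam}(v_0)+\mathrm{dam}(\sigma)$ and $|\sigma|_z$ edits. Hence $g(S)\ge\rho(w)$. If $M$ does not halt, Proposition 1(b) gives
$$g^*\ge\lfloor B^{1/6}/26\rfloor .$$

*Parameters.* Take $k=\max\{|M|,k_0\}$ for a large absolute constant $k_0$. Then $n\le Ck$ for an absolute constant $C$. Put $c=1/(12C)$. Using $k!\ge(k/3)^k$, for sufficiently large $k_0$ we obtain
$$\lfloor(k!)^{1/6}/26\rfloor\ge(Ck)^{k/12}\ge n^{cn},\qquad \lfloor2^{k/6}/26\rfloor\ge2^{k/12}\ge2^{cn}.$$
The permutation version and (F1) prove (a). The binary version has no unobservable event and proves (b). The upper bounds used finite-state supervisors, and the lower bound holds for all supervisors. This gives the last assertion. ∎

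### Corollary 1

An estimate as in (a) would separate the two classes of Theorem 2(a). For a multiplicative estimate, it suffices to test whether the estimate is zero.

Admissibility and gain are computable for a given finite-state supervisor. An algorithm as in (b) would therefore separate the classes, by testing whether $g(R)<n^{cn}$. A bound as in (c) would allow the same test on each of finitely many supervisors. ∎

### Theorem 3

Fix $k$ with $\lfloor2^{k/6}/26\rfloor\ge1/\varepsilon$. Given $M$, take the binary version of the checker.

We may assume that $\Lambda=\{0,1\}$. To arrange this, choose a surjection from $\{0,1\}^j$ onto the original letters. Replace the letter transitions at each state by a complete binary tree of depth $j$, with the damage on its last edges. Keep the $z$-transitions at the original states. Every infinite binary word decodes to a word over the original letters, so Proposition 1(a) and (b) still hold.

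*The attack automaton.* The states of $A$ are $\mathit{init}$, $\mathit{honest}$, $\mathit{pass}$, and two states $y,y^+$ for each state $y$ of $\mathcal D$. The initial state is $\mathit{init}$. The transitions are as follows.

- From $\mathit{init}$, the symbol $p_d$ leads to $\mathit{honest}$, and $f_d$ leads to $\iota$.
- At $\mathit{honest}$, the symbols $p_d,q_d,0,1$ are self-loops.
- A transition $y\xrightarrow{z}y'$ of $\mathcal D$ gives $y\xrightarrow{q_d}y'$.
- A transition $y\xrightarrow{\beta}y'$ of damage $0$ gives $y\xrightarrow{\beta_i}y'$.
- A transition $y\xrightarrow{\beta}y'$ of damage $1$ gives $y\xrightarrow{\beta_i}(y')^+\xrightarrow{p_d}y'$.
- Wherever neither $e$ nor $e_d$ has been defined for some $e\in\Sigma_o$, the symbol $e$ leads to $\mathit{pass}$.

This automaton is deterministic and does not block the plant. After $f_d$ it simulates $\mathcal D$. Letters become insertions, each $z$ becomes a harmless plant event $q$, and each unit of damage becomes a plant event $p$. Any departure from the simulation delivers a reading $p$ or $q$.

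*Suppose that $M$ halts.* Given $K$, take $w$ and $D$ from Proposition 1(a). Define a finite-state supervisor $R$ as follows. While its readings form a prefix of $w$ with next bit $\beta$, it enables the controllable events $p,q,\hat\beta$. After any other reading, it disables all controllable events forever.

On the branch of $H$ through $x_1$, the attacker deletes $p$ and $q$ and passes the bits. The readings are then prefixes of $w$, so the plant never deadlocks, and there is no damage. At $x_0$ and $x_5$, the uncontrollable event $\tau$ is feasible. Hence $R$ is admissible.

On the branch through $x_5$, consider the part of a closed-loop string $s$ before the first reading that departs from $w$. It simulates some $\sigma\in\mathcal L(\mathcal D,w)$, except possibly for a last pending $p_d$. Its damage is at most $\mathrm{dam}(\sigma)$, and it contains $|\sigma|_z$ plant events $q$. The departing reading adds at most one unit of damage, and $p$ is disabled afterwards. Thus
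$$\mathrm{dam}(s)\le\mathrm{len}(s)/K+D+1 .$$
Since $K$ is arbitrary, $J^*=0$.

*Suppose that $M$ does not halt.* Let $S$ be any admissible supervisor. We construct $w\in\{0,1\}^\omega$ along the branch through $x_1$. Suppose that the plant is at $x_1$ with readings $w'$. The events $p$ and $q$ are deleted, so the decision remains $S(w')$ at $x_1$, $x_2$ and $x_3$. By liveness, it contains $p$, $q$ and some $\hat\beta$. Append $\beta$ to $w'$, which returns the plant to $x_1$.

Thus $S$ enables $p$ and $q$ after every prefix of $w$. The bits are uncontrollable, so inserted bits are always delivered. For every $\sigma\in\mathcal L(\mathcal D,w)$, the symbol $f_d$ followed by the simulation of $\sigma$ is therefore a closed-loop string $s$. It satisfies
$$\mathrm{dam}(s)=\mathrm{dam}(\sigma),\qquad \mathrm{len}(s)=1+\mathrm{dam}(\sigma)+|\sigma|_z .$$

If $J(S)<1-\varepsilon$, then $\varepsilon\,\mathrm{dam}(\sigma)-(1-\varepsilon)|\sigma|_z$ is bounded above on $\mathcal L(\mathcal D,w)$. This gives $\rho(w)\le(1-\varepsilon)/\varepsilon<1/\varepsilon$, contrary to Proposition 1(b). Hence $J^*\ge1-\varepsilon$, and (F1) completes the proof. ∎
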